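# A complexity barrier for high-precision entropy solutions to two-dimensional polynomial conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment approach of Marx, Weisser, Henrion and Lasserre solves scalar polynomial conservation laws without a mesh. On one-dimensional examples it returns moments and shock positions with many correct digits. We show that in two space dimensions no efficient method can guarantee this, unless P = PSPACE. Fix any rational polynomial flux whose components have linearly independent second derivatives, for instance the Burgers flux $(y^2,y^3)$. For piecewise constant initial data given by a list of rational triangles, it is PSPACE-hard to locate a shock, and PSPACE-hard to compute a prescribed number of digits of the second moment. Under the Exponential Time Hypothesis, the worst-case cost of computing this moment within $\delta$ is at least a power of $1/\delta$. For the flux $(y^2,y^4)$, locating a shock is NP-hard even with a bounded number of triangles.

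## 1 Introduction

We study the cost of computing many correct digits of the entropy solution to

$$\partial_t y+\partial_{x_1}f_1(y)+\partial_{x_2}f_2(y)=0,\qquad y(0,\cdot)=y_0, \tag{1}$$

where the flux $f=(f_1,f_2)$ is polynomial and $y_0$ is piecewise constant. Monotone schemes such as Godunov's reach an error $\delta$ at a cost polynomial in $1/\delta$ [9], that is, exponential in the number of digits. Since the flux and the datum have short algebraic descriptions, one may hope that an algebraic method does much better. We show that this fails in the worst case, under standard complexity assumptions.

**The Moment Approach** Marx, Weisser, Henrion and Lasserre [13] approximate the moments of the measure carried by the graph of $y$ through a hierarchy of semidefinite programs. They prove convergence in one space dimension, without a rate. They present the location of shocks to machine precision as a major advantage of the method, and they expect their arguments to carry over to several space variables.

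Convergence was later extended to several variables and to parameters in [3]. The recovery of the graph from its moments is analyzed in [12], which reports moment errors near $10^{-8}$ on Burgers examples with moments of degree 16. In fixed dimension the relaxation of order $d$ has size polynomial in $d$. It is therefore natural to ask whether some choice of entropies, objective or extraction procedure gives such accuracy in general.

**Bit Complexity** Known lower bounds for conservation laws count information. The $\varepsilon$-entropy estimates of [4, 1] and the query bounds of [18] concern large classes of data, and they do not apply when the datum is fully known and has a short description.

Hardness results are available for ordinary differential equations [6] and for linear evolution equations [7]. There the coefficients or the data are arbitrary polynomial-time computable functions, which can have exponentially many features. Computation has also been embedded in ray tracing [15] and in nonlinear wave equations with a designed potential [17]. In (1) the flux is fixed, the datum is listed explicitly, and the dynamics is order preserving and contractive in $L^1$.

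**Contribution** Our main result, Theorem 1, covers every rational polynomial flux for which $f_1''$ and $f_2''$ are linearly independent. For piecewise constant data on rational triangles, both locating a shock and computing the digits of $\iint y^2$ are PSPACE-hard. We know of no earlier intractability result for the initial value problem (1) with such data.

Corollary 1 draws the consequences for hierarchies that run in polynomial time. They cannot converge exponentially fast, uniformly over these data, unless P = PSPACE. Under the Exponential Time Hypothesis they cannot even beat every algebraic rate. Theorem 2 shows, for the flux $(y^2,y^4)$, that precision alone causes hardness, since the number of triangles can be bounded. These are worst-case statements in two dimensions. They give no lower bound for a single fixed datum or for the one-dimensional examples of [13].

The proof builds an explicit network of shocks. Small perturbations travel along it at two different speeds, and its vertices act as threshold gates. The use of delays to generate subset sums appears in optical computing [14]. The error analysis uses the stability theory of Kružkov and Kuznetsov [8, 9, 2].

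**Outline** Section 2 recalls the notions of solutions and states the results. Section 3 constructs the network and proves Theorem 1. Section 4 proves Theorem 2. Section 5 lists open questions.

**Notation** We write $a_+=\max(a,0)$ and $\partial_i=\partial_{x_i}$. The words left and right refer to $x_1$, and below and above refer to $x_2$. Rational numbers are written in binary.

## 2 Notions of solutions and main results

### 2.1 Entropy solutions and approximate solutions

**Definition 1 (Defect, entropy solution).** Let $w$ be bounded on $[0,T]\times\mathbb R^2$ and continuous in $t$ with values in $L^1_{\rm loc}$. A nonnegative Radon measure $\mu$ is a *defect* of $w$ for the flux $f$ if, on $(0,T)\times\mathbb R^2$,

$$\mathcal D_k(w):=\partial_t|w-k|+\operatorname{div}_x\big[\operatorname{sign}(w-k)(f(w)-f(k))\big]\le\mu\quad\text{for all }k\in\mathbb R. \tag{2}$$

An *entropy solution* is a function with defect $0$.

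Every bounded datum has a unique entropy solution. Entropy solutions obey the maximum principle, the $L^1$ contraction and finite speed of propagation [8]. The next estimate is also classical, see [2]. Its short proof is recalled in Appendix A.

**Lemma 1 (Stability).** *Let $w$ have defect $\mu$, and let $y$ be the entropy solution with datum $w(0,\cdot)$. Let $C$ bound $|f'|$ on an interval containing the values of $w$. Then, for $t\le T$ and $R>0$,*

$$\int_{|x|\le R}|y-w|(t,x)\,dx\le\mu\big((0,T)\times\{|x|\le R+CT\}\big). \tag{3}$$

Our approximate solutions will be bounded and semi-algebraic, hence piecewise smooth and locally of bounded variation. Suppose that $w$ jumps across a graph $x_2=A(t,x_1)$, with traces $w^-$ below and $w^+$ above. If $w^-<w^+$, the part of $\mathcal D_k(w)$ carried by the graph is at most $\Delta\,dt\,dx_1$ for every $k$, where

$$\Delta=G(w^-)+G(w^+)-2\min_{[w^-,w^+]}G,\qquad G(v)=f_2(v)-(\partial_1A)f_1(v)-(\partial_tA)\,v. \tag{4}$$

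Indeed, the density is $G(w^-)+G(w^+)-2G(k)$ for $k$ between the traces, and it is constant in $k$ beyond each trace. If $w^->w^+$, the same holds with $G$ replaced by $-G$.

### 2.2 Polygonal data

**Definition 2 (Genuinely two-dimensional flux).** A flux $f\in\mathbb Q[y]^2$ is *genuinely two-dimensional* if the polynomials $f_1''$ and $f_2''$ are linearly independent.

For any other polynomial flux, a linear change of coordinates and a moving frame turn (1) into a family of uncoupled one-dimensional equations.

**Definition 3 (Polygonal datum, energy, shock location).** A *polygonal datum* takes constant rational values on finitely many non-overlapping triangles with rational vertices, and vanishes elsewhere. Its *size* is the bit length of this list. Its *energy* is the second moment

$$\mathcal E(y_0)=\int_0^1\!\!\int_{\mathbb R^2}y(t,x)^2\,dx\,dt .$$

In the *shock location problem* one is given a polygonal datum, a rational level $y_*$ and a rational parallelogram $\mathbf P$. It is promised that one of the inequalities $y(1,\cdot)>y_*$ and $y(1,\cdot)<y_*$ holds on at least 99% of $\mathbf P$. The task is to decide which one.

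Deciding a quantified Boolean formula whose matrix is a conjunction of clauses with three literals is PSPACE-complete [16]. We call such an input a *formula*.

**Theorem 1 (Hardness for every genuinely two-dimensional flux).** *Let $f$ be genuinely two-dimensional. There is a constant $C_f$ such that, from a formula with $n$ clauses, one can compute in polynomial time:*

*(i) an instance of the shock location problem whose answer gives the truth value of the formula;*

*(ii) six polygonal data such that the truth value can be computed in polynomial time from approximations of their energies within $2^{-C_fn}$.*

*All these data have at most $C_fn$ triangles, values in $[0,1]$ and support in $[-C_f,C_f]^2$. In particular, both problems are PSPACE-hard, the number of required digits being given in unary.*

**Theorem 2 (Hardness with a bounded number of pieces).** *For $f(y)=(y^2,y^4)$ there is an absolute constant $N_0$ such that the shock location problem is NP-hard for data with at most $N_0$ triangles, values in $[-1,2]$ and support in $[-N_0,N_0]^2$.*

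By [5], the Exponential Time Hypothesis (ETH) is equivalent to the existence of $\gamma_0>0$ such that 3-SAT with $n$ clauses cannot be decided in time $O(2^{\gamma_0n})$.

**Corollary 1 (Limits of any hierarchy).** *Let $f$ be genuinely two-dimensional. Consider polygonal data of size $S$ with $N$ triangles, values in $[0,1]$ and support in $[-C_f,C_f]^2$.*

*(i) Under ETH there is $\gamma>0$ such that no algorithm computes $\mathcal E(y_0)$ within $\delta$ in time $\delta^{-\gamma}\operatorname{poly}(S)$.*

*(ii) Suppose that a scheme of order $d$ runs in time $\operatorname{poly}(S,d)$ and returns $\mathcal E(y_0)$ with error at most $S^c2^{cN}\rho(d)$, for a constant $c$. If $\rho(d)=O(\exp(-d^{a}))$ for some $a>0$, then P = PSPACE. If $\rho(d)=O(d^{-k})$ for every $k$, then ETH fails.*

*Proof of Corollary 1:* Apply Theorem 1(ii), where $S=\operatorname{poly}(n)$, $N\le C_fn$ and $\delta=2^{-C_fn}$. For (i), take $\gamma<\gamma_0/C_f$. In (ii), the accuracy $\delta$ is reached with $d=\operatorname{poly}(n)$ in the first case and with $d=O(2^{O(n/k)})$ in the second. ∎

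**Remark 1 (Sharpness).** Monotone schemes compute $\mathcal E(y_0)$ in time $\operatorname{poly}(S,1/\delta)$ by [9], so (i) is optimal up to the exponent.

Nothing similar holds for the one-dimensional Burgers equation, the test case of [13]. For a datum with $N$ jumps, the Hopf–Lax formula [10] writes a primitive of $y(1,\cdot)$ as the lower envelope of $O(N)$ rational affine or quadratic pieces. The shock positions are therefore roots of explicit quadratics. The identity $\int_0^1\!\int f(y)\,dx\,dt=\int x\,(y(1,x)-y_0(x))\,dx$ then gives the energy in time $\operatorname{poly}(S,\log(1/\delta))$.

## 3 A shock network that evaluates quantified formulas

The proof of Theorem 1 has three steps. We evaluate the formula by a program acting on two signals, realize this program by an approximate solution for the Burgers flux, and pass to a general flux.

### 3.1 First step: a program on two signals

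We begin with the usual reduction to subset sum. A clause holds if and only if two new bits can be added to its three literals to give the sum $3$. We quantify the new bits existentially and innermost. Each sum lies in $\{0,\dots,5\}$, so the $n$ equations are the digits of one equation in base $6$. After negating some variables and dropping those with coefficient zero, the formula reads

$$Q_rz_r\cdots Q_1z_1:\quad a_1z_1+\dots+a_rz_r=b,\qquad z_i\in\{0,1\}. \tag{5}$$

Here $r\le5n$, the $a_i$ are positive integers, and $\Sigma:=\sum a_i<6^n$. We may assume $0\le b\le\Sigma$, since otherwise the formula is false.

A *signal* is a nonnegative, continuous, piecewise affine function of $\tau\in\mathbb R$. Fix a rational $\kappa\in[\frac12,1)$. The $j$th *gate* has an integer delay $d_j\ge1$ and a rational threshold $\theta_j\ge0$. With $\hat\alpha_{j-1}(\tau)=\alpha_{j-1}(\tau-d_j)$, it maps the signals $(\alpha_{j-1},\beta_{j-1})$ to

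$$\alpha_j=\min\{\hat\alpha_{j-1}+\beta_{j-1},\ (1-\kappa)\hat\alpha_{j-1}+\theta_j\},\qquad \beta_j=(\beta_{j-1}+\kappa\hat\alpha_{j-1}-\theta_j)_+ . \tag{6}$$

Note that $\alpha_j+\beta_j=\hat\alpha_{j-1}+\beta_{j-1}$.

Put $I_k=[k+\frac14,k+\frac34]$. We start from $\beta_0=0$ and from the trapezoid $\alpha_0$ that equals $1$ on $I_{\Sigma-b}$ and has support $[\Sigma-b,\Sigma-b+1]$. Set

$$J=4r+2,\qquad K=2^J6^n\le2^{25n},\qquad D_j=\Sigma+1+d_1+\dots+d_j .$$

**Lemma 2 (Program).** *One can compute in polynomial time $J$ gates, an integer $k_*\in[d_J,D_J)$ and a rational $h\in[8^{-r},1]$ such that:*

*(i) $\alpha_j$ and $\beta_j$ are supported in $[0,D_j]$, bounded by $2^j$ and $2^{j+2}$-Lipschitz, and $\theta_j,D_j\le K$;*

*(ii) $\beta_{J-1}=\beta_J=0$ and $d_J=D_{J-1}$;*

*(iii) on $I_{k_*}$, the signal $\alpha_J$ equals $h$ if (5) is true and $0$ if it is false.*

*Proof of Lemma 2:* Let $\pi_0$ be the indicator of $\{\Sigma-b\}$ on $\mathbb Z$. Let $\pi_i(k)$ be the maximum of $\pi_{i-1}(k)$ and $\pi_{i-1}(k-a_i)$ if $Q_i=\exists$, and their minimum if $Q_i=\forall$. Then $\pi_r(\Sigma)$ is the truth value of (5).

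We say that a signal *stores* $\pi_i$ with height $h$ and offset $o$ if it equals $h\pi_i(k)$ on $I_{o+k}$ whenever $a_1+\dots+a_i\le k\le\Sigma$. Thus $\alpha_0$ stores $\pi_0$. Every offset below is a sum of some of the delays already used, so these intervals lie in $[0,D_j]$.

Call the $j$th gate *long* if $d_j=D_{j-1}$. Then $\hat\alpha_{j-1}$ and $\beta_{j-1}$ do not overlap. On $[0,D_{j-1}]$ we get $\alpha_j=\min(\beta_{j-1},\theta_j)$ and $\beta_j=(\beta_{j-1}-\theta_j)_+$. On $[D_{j-1},D_j]$ we get $\beta_j=(\kappa\hat\alpha_{j-1}-\theta_j)_+$.

Suppose that $\alpha$ stores $\pi_{i-1}$ with height $h$, and let $g=\kappa h/2$. Apply four gates.

1. After a long gate with threshold $0$, $\beta$ stores $\pi_{i-1}$ with height $2g$.
2. After a long gate with threshold $g$, both signals store $\pi_{i-1}$ with height $g$ and the same offset $o$.
3. Use the delay $a_i$, with threshold $\theta=0$ if $Q_i=\exists$ and $\theta=g$ if $Q_i=\forall$. For $a_1+\dots+a_i\le k\le\Sigma$, the new $\beta$ equals $(g\pi_{i-1}(k)+\kappa g\pi_{i-1}(k-a_i)-\theta)_+$ on $I_{o+k}$. This is $0$ if $\pi_i(k)=0$, and at least $\kappa g$ otherwise.
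4. After a long gate with threshold $\kappa g$, $\alpha$ stores $\pi_i$ with height $\kappa g\ge h/8$.

After $r$ rounds, add two long gates with threshold $2^J$. They make $\beta$ vanish and only delay the stored copy of $\pi_r$. This gives (ii) and (iii). Each gate at most doubles $D_j$, the bound on the signals and their Lipschitz constant, which gives (i). ∎

### 3.2 Second step: realizing the program by shocks

Let $F(v)=(v^2,v^3)$. The network has one long *main shock*, with negative states below it and positive states above it. At $J$ junctions it is met by one shock from each side. The main shock is almost parallel to the characteristics above it. Two kinds of perturbations therefore follow it, at different speeds. A displacement of the shock carries $\alpha$, and a thin wave just above it carries $\beta$.

We write $O_K(g)$ for a quantity bounded in absolute value by $K^cg$, where $c$ depends only on $f$. We set $\varepsilon=K^{-c_*}$ with a large integer $c_*$ depending only on $f$. The exponents $c$ do not depend on $c_*$.

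**States and slopes** For $0\le j\le J$, let

$$q_j=(3/4)^j,\qquad p_j=-(\tfrac12-\varepsilon^2)q_j,\qquad c_j=p_j+q_j,\qquad \lambda_j=\frac1{c_j}-\frac1{2q_j}>0 .$$

To a state $v$ we attach the linear form $\ell_v(x)=v^2x_2-v^3x_1$. The level lines of $\ell_u-\ell_v$ have slope $m(u,v)=(u^2+uv+v^2)/(u+v)$. For a stationary jump between $u$ and $v$ with this slope, the function $G$ in (4) satisfies

$$G(k)-G(u)=(k-u)(k-v)\Big(k+\frac{uv}{u+v}\Big). \tag{7}$$

Hence $\Delta=0$ when $w^->w^+>0$ and when $w^-<w^+<0$. Also $\Delta=0$ for $(w^-,w^+)=(p_{j-1},q_j)$, because the third root in (7) is then close to $2q_j$. For $(w^-,w^+)=(p_j,q_j)$ the third root is $q_j+O(\varepsilon^2)$, so $\Delta=O(\varepsilon^4)$.

The slopes that occur are

$$\begin{aligned}
m(p_j,q_j)&=\Big(\frac32-\varepsilon^2\,\frac{3-2\varepsilon^2}{1+2\varepsilon^2}\Big)q_j, &\qquad m(q_{j-1},q_j)&=\frac{37}{28}\,q_{j-1},\\
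m(p_{j-1},q_j)&=\Big(\frac74+O(\varepsilon^2)\Big)q_{j-1}, & m(p_{j-1},p_j)&=\frac{37}{28}\,p_{j-1}<0 .
\end{aligned} \tag{8}$$

We apply Lemma 2 with

$$\kappa=\frac{(q_0^2-q_1^2)\,\big(m(q_0,q_1)-m(p_0,p_1)\big)}{(q_0^2-p_0^2)\,\big(m(p_0,q_0)-m(p_0,p_1)\big)}=\frac{259}{484}+O(\varepsilon^2). \tag{9}$$

**Junctions** Let $\xi_0=0$ and $\xi_j=\xi_{j-1}+2\varepsilon+d_j/\lambda_{j-1}$. Both $\xi_j-\xi_{j-1}$ and its inverse are $O_K(1)$. For $1\le j\le J$, the $j$th *junction strip* is $\{|x_1-\xi_j|\le\varepsilon\}$. The rest of the plane has components $\mathbf S_0,\dots,\mathbf S_J$, from left to right.

Starting from $L_0=\ell_{q_0}$ and $M_0=\ell_{p_0}$, we define affine functions $L_j=\ell_{q_j}+\text{const}$ and $M_j=\ell_{p_j}+\text{const}$ by induction. Let $X_j$ be the point of the line $\{L_{j-1}=M_{j-1}\}$ with abscissa $\xi_j$, and require

$$M_j(X_j)=M_{j-1}(X_j),\qquad L_j(X_j)=L_{j-1}(X_j)-\varepsilon^3\theta_j .$$

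We use the retarded time $\tau=t-\chi(x_1)$. Here $\chi$ is continuous, $\chi(\varepsilon)=0$, $\chi'=1/(2q_j)$ on $\mathbf S_j$, and $\chi'=0$ on the junction strips. A signal written without an argument is evaluated at $\tau$.

**The main shock** For each $\tau$, the main shock is given in $\mathbf S_j$ by

$$M_j-L_j=\varepsilon^3\alpha_j\big(\tau-\lambda_j(x_1-\xi_j-\varepsilon)\big). \tag{10}$$

In the $j$th junction strip it first follows the curve

$$\min(L_{j-1}-\varepsilon^3\beta_{j-1},\,L_j)=M_{j-1}-\varepsilon^3(\hat\alpha_{j-1}+\beta_{j-1}), \tag{11}$$

up to the point $P_j=P_j(\tau)$ where this curve meets the line $\{M_{j-1}=M_j\}$. It then follows the line $M_j-L_j=\varepsilon^3\alpha_j$. The next lemma says that the gate (6) is exactly the condition for these pieces to fit.

**Lemma 3 (Junctions are gates).** *The main shock is the graph of a continuous increasing function of $x_1$. This function and the points $P_j$ are $O_K(\varepsilon^3)$-Lipschitz in $\tau$, and $P_j=X_j+O_K(\varepsilon^3)$.*

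*Proof of Lemma 3:* Equation (11) can be written as

$$\max\{M_{j-1}-L_{j-1}-\varepsilon^3\hat\alpha_{j-1},\ M_{j-1}-L_j-\varepsilon^3(\hat\alpha_{j-1}+\beta_{j-1})\}=0 .$$

Both terms decrease with $x_2$, since $q_j>|p_{j-1}|$. The curve is thus the upper envelope of two lines passing within $O_K(\varepsilon^3)$ of $X_j$, with slopes $m(p_{j-1},q_{j-1})<m(p_{j-1},q_j)$. At $x_1=\xi_j-\varepsilon$ the first line is active, and it matches (10) by the choice of $\xi_j$.

The line $\{M_{j-1}=M_j\}$ has negative slope. On it we use the coordinate $s=\varepsilon^{-3}(M_{j-1}-L_{j-1})$, which vanishes at $X_j$. The derivative of $\ell_u-\ell_v$ in a direction $(1,\omega)$ is $(u^2-v^2)(\omega-m(u,v))$. By (9) and homogeneity, we have on this line

$$L_j-L_{j-1}=\varepsilon^3(\kappa s-\theta_j),\qquad M_j-L_j=\varepsilon^3\big((1-\kappa)s+\theta_j\big).$$

So $P_j$ is determined by

$$\max\{s-\hat\alpha_{j-1},\ (1-\kappa)s+\theta_j-\hat\alpha_{j-1}-\beta_{j-1}\}=0 .$$

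By (6) this means $(1-\kappa)s+\theta_j=\alpha_j$, so the outgoing line passes through $P_j$. The remaining claims follow from (8) and Lemma 2(i). ∎

We call the possibly empty part of the main shock with slope $m(p_{j-1},q_j)$ the *steep piece* of junction $j$.

**The approximate solution** Below the main shock, set $w=p_i$ where $M_i=\min(M_0,\dots,M_J)$. Above it, between the abscissas of $P_j$ and $P_{j+1}$, set $w=\sqrt{\partial_2U_j}$, where

$$U_j=\min(\Psi_j,L_j,\dots,L_J),\qquad \Psi_j(x)=L_j(P_j)-\varepsilon^3\beta_j+\max_{q_j\le v\le q_{j-1}}\ell_v(x-P_j). \tag{12}$$

By convention, $P_0$ and $P_{J+1}$ lie at infinity and $\Psi_0=L_0$.

Write $z=x-P_j$. For $z_1>0$, the maximizer $v$ in (12) is the projection of $2z_2/(3z_1)$ on $[q_j,q_{j-1}]$. Thus $\Psi_j$ is $C^1$ there, with gradient $(-v^3,v^2)$, and it describes a rarefaction fan centered at $P_j$. Moreover

$$\Psi_j\ge L_j-\varepsilon^3\beta_j,$$

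with equality below the ray $\mathbf R_j$ of slope $\frac32q_j$ issued from $P_j$. For $j=0$ equality holds everywhere, and the references to $\mathbf R_0$ below can be ignored.

**Lemma 4 (Structure of $w$).**

*(i) The traces $(w^-,w^+)$ on the arc of the main shock from $P_j$ to $P_{j+1}$ are $(p_j,q_{j+1})$ on the steep piece and $(p_j,q_j)$ elsewhere.*

*(ii) For each fixed $\tau$, $w$ is a stationary entropy solution for $F$ away from the main shock.*

*(iii) For each $x_1$, one has $\int|w(\tau,x)-w(\tau',x)|\,dx_2=O_K(\varepsilon^3)|\tau-\tau'|$.*

*(iv) At almost every point of $\mathbf S_j$, the value $\sqrt{\partial_2U_j}$ either does not depend on $\tau$ or stays within $O_K(\varepsilon)$ of $q_j$.*

*Proof of Lemma 4:* (i) Each $M_{i-1}-M_i$ increases with $x_1$ and with $x_2$, hence along the main shock, and it vanishes at $P_i$. This gives the lower traces.

The line $\{L_{i-1}=L_i\}$ passes within $O_K(\varepsilon^3)$ of $X_i$, and $L_{i-1}<L_i$ below it. By (8), to the left of $P_i$ the slope of the main shock exceeds the slope of this line by at least $q_{i-1}/7$. There the height of the line above the main shock is at least

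$$q_{i-1}(\xi_i-x_1)/7-O_K(\varepsilon^3). \tag{13}$$

Consequently $U_j=\min(\Psi_j,L_j,L_{j+1})$ near the arc from $P_j$ to $P_{j+1}$.

Before the steep piece, this arc has slope $m(p_j,q_j)+O_K(\varepsilon^3)<\frac32q_j$, so it stays below $\mathbf R_j$. On this part $L_j-\varepsilon^3\beta_j<L_{j+1}$, by (13) for $x_1\le\xi_{j+1}-\varepsilon$ and by (11) afterwards. The upper trace is therefore $q_j$. On the steep piece $L_{j+1}<L_j-\varepsilon^3\beta_j\le\Psi_j$, so the upper trace is $q_{j+1}$.

(ii) On each side of the main shock, $(-w^3,w^2)$ is the gradient of a minimum of $C^1$ functions. Hence $\operatorname{div}F(w)=0$, and $w^2$ can only jump down as $x_2$ increases. Such jumps have $\Delta=0$ by (7).

It remains to check that $U_j=U_{j+1}$ on the vertical half-line above $P_{j+1}$. By (8), the ray $\mathbf R_j$ crosses this half-line at a height at least $K^{-c}\varepsilon^2$. Above that height $L_{j+1}<L_j-\varepsilon^3\beta_j$. So on the whole half-line

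$$U_j=\min(L_j-\varepsilon^3\beta_j,L_{j+1},\dots,L_J).$$

On the same half-line $\Psi_{j+1}$ is affine with slope $q_j^2$. By (11) and Lemma 3, its value at $P_{j+1}$ is $\min(L_j-\varepsilon^3\beta_j,L_{j+1})$. If the first term attains this minimum, then $\Psi_{j+1}=L_j-\varepsilon^3\beta_j$ on the half-line. Otherwise both of these functions are at least $L_{j+1}$ there. In either case $U_j=U_{j+1}$.

(iii) By the argument for (ii), $s=\partial_2U_j$ is an entropy solution of the one-dimensional convex law $\partial_1s+\partial_2s^{3/2}=0$, with $x_1$ as time. It starts at the abscissa of $P_j$. Its datum is $\partial_2\min(L_j,\dots,L_J)$ plus a rectangular bump that begins at $P_j$ and has height $q_{j-1}^2-q_j^2$ and mass $\varepsilon^3\beta_j$.

Changing $\tau$ to $\tau'$ changes the starting time, and the datum in $L^1$, by $O_K(\varepsilon^3)|\tau-\tau'|$. These solutions have bounded total variation, so they are Lipschitz in $x_1$ with values in $L^1$. The $L^1$ contraction now gives the claim for $\sqrt{\partial_2U_j}$. Lemma 3 controls the motion of the main shock. When the abscissa of $P_j(\tau)$ crosses $x_1$, the two formulas for $w$ agree by (ii), so the estimates can be chained.

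(iv) There is nothing to prove where $\Psi_j\ge L_j$ for all $\tau$, and this covers $j=0$ and $j=J$. Suppose that $\Psi_j(x)<L_j(x)$ for some $\tau$, with $x\in\mathbf S_j$. Let $v$ be the maximizer in (12). If $v>q_j$, then $z_2\ge\frac32vz_1$ and

$$\varepsilon^3\beta_j>\ell_v(z)-\ell_{q_j}(z)\ge\tfrac12z_1(v-q_j)^2(v+2q_j).$$

Since $z_1\ge\varepsilon/2$, we get $v=q_j+O_K(\varepsilon)$. In particular $v<q_{j-1}$, so $z_2=\frac32vz_1$, and $x$ lies at most $O_K(\varepsilon^{3/2})$ above the main shock. The last statement also holds if $v=q_j$. By (13), $L_j(x)<L_i(x)$ for all $i>j$. For every $\tau$, the value at $x$ is therefore $q_j$ or a maximizer of the kind just estimated. ∎

**Lemma 5 (Small defect).** *Let $T,R=O_K(1)$. On $(0,T)\times\{|x|\le R\}$, the function $w$ has a defect of mass $O_K(\varepsilon^4)$ for the flux $F$, and $|\nabla_xw|$ has mass $O_K(1)$. At $t=0$ it is piecewise constant, with $O(J)$ straight edges that can be computed in polynomial time.*

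*Proof of Lemma 5:* The change of variables from $(t,x)$ to $(\tau,x)$ preserves volume. With $E(v)=v-\chi'(x_1)v^2$, it turns (2) into

$$\mathcal D_k(w)=\partial_\tau\big[\operatorname{sign}(w-k)(E(w)-E(k))\big]+\operatorname{div}_x\big[\operatorname{sign}(w-k)(F(w)-F(k))\big].$$

Away from the main shock, the second term is nonpositive by Lemma 4(ii). In the junction strips, which have total width $2J\varepsilon$, the first term is at most $|\partial_\tau w|$. In $\mathbf S_j$ we have $E'(v)=1-v/q_j$, so Lemma 4(iv) bounds the first term by $O_K(\varepsilon)|\partial_\tau w|$. By Lemma 4(iii), both contributions have mass $O_K(\varepsilon^4)$.

On the main shock $x_2=A(t,x_1)$ we use (4) and Lemma 4(i). In a junction strip, $G$ differs from the stationary function in (7) by $O_K(\varepsilon^3)$. This again contributes $O_K(\varepsilon^4)$. In $\mathbf S_j$, the right-hand side of (10) is a function of $t-x_1/c_j$. Thus $\partial_1A=m(p_j,q_j)-\partial_tA/c_j$, and

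$$G(k)-G(p_j)=(k-p_j)(k-q_j)\Big(k+\frac{p_jq_j+\partial_tA}{c_j}\Big).$$

The third root is $q_j+O_K(\varepsilon^2)$, so $\Delta=O_K(\varepsilon^4)$. None of these bounds depends on $k$.

The variation of $w$ on each vertical line is bounded. All jumps and fan rays have bounded slopes. Together with Lemma 4(iii), this bounds $|\nabla_xw|$.

At $t=0$ we have $\tau\le0$ for $x_1\ge\varepsilon$, so all signals vanish there and no fan is present. In $\mathbf S_0$ the main shock carries the single trapezoid $\alpha_0$. The lower field comes from a minimum of $J+1$ affine functions, so it has $O(J)$ edges. The upper field jumps on $J$ half-lines of $\{L_{i-1}=L_i\}$, which do not cross by (8) and (13). All coordinates are rationals of polynomial bit length. ∎

Let $\bar w$ be the function obtained from the same gates with $\alpha_0=0$. All its signals vanish, and Lemmas 3 to 5 apply to it as well.

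### 3.3 Third step: reading the answer for a general flux

*Proof of Theorem 1:* The Wronskian of $f_1''$ and $f_2''$ is a nonzero polynomial. Choose a rational $y_*\in(0,1)$ at which it does not vanish. Let $\sigma=\varepsilon^4$, and let $B$ be the invertible matrix with columns $\sigma f''(y_*)/2$ and $\sigma^2f'''(y_*)/6$. The function

$$y(t,x)=y_*+\sigma W\big(t,B^{-1}(x-tf'(y_*))\big) \tag{14}$$

is an entropy solution for $f$ if and only if $W$ is one for

$$\tilde F(v)=\sigma^{-1}B^{-1}\big(f(y_*+\sigma v)-f(y_*)-\sigma vf'(y_*)\big).$$

Taylor's formula gives $|\tilde F'-F'|=O_K(\sigma)$ on $[-1,1]$. Replacing $F$ by $\tilde F$ therefore adds only $O_K(\sigma)|\nabla_xw|$ to the defect of $w$.

Let $W$ and $\bar W$ be the entropy solutions for $\tilde F$ that agree with $w$ and $\bar w$ at $t=0$. By Lemmas 1 and 5, for $t,R=O_K(1)$,

$$\int_{|x|\le R}\big(|W-w|+|\bar W-\bar w|\big)\,dx=O_K(\varepsilon^4). \tag{15}$$

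Let $y$ and $\bar y$ be their images under (14). They take values in $[0,1]$. For $i=0,1,2$, put

$$T_i=\chi(\xi_J)+k_*+\frac{1+i}4 ,$$

so that $1\le T_i=O_K(1)$. For $t\in[T_0,T_2]$, the number $s=t-\chi(\xi_J)$ lies in $I_{k_*}$.

To the left of $\mathbf S_{J-1}$ we then have $\tau\ge s>D_{J-1}$. By Lemma 2(i), all signals used there have ended, so $w=\bar w$. On $\mathbf S_{J-1}$ and $\mathbf S_J$ there is no fan, and the right-hand side of (10) equals, respectively,

$$\varepsilon^3\alpha_J\Big(s+\frac{\xi_J-\varepsilon-x_1}{c_{J-1}}\Big)\qquad\text{and}\qquad\varepsilon^3\alpha_J\Big(s-\frac{x_1-\xi_J-\varepsilon}{c_J}\Big). \tag{16}$$

**Shock location** Consider the parallelogram

$$\mathbf P_0=\{0<x_1-\xi_J-\varepsilon<c_J/2,\quad 0<M_J-L_J<\varepsilon^3h\}.$$

Its area is at least $K^{-c}\varepsilon^3$. At time $T_2$, by (16), $w=q_J>0$ on $\mathbf P_0$ if the formula is true, and $w=p_J<0$ on $\mathbf P_0$ if it is false. By (15), $W(T_2,\cdot)$ has the same sign as $w$ outside a fraction $O_K(\varepsilon)<1/100$ of $\mathbf P_0$.

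**Energy** Since $\partial_2(L_j-M_j)=q_j^2-p_j^2$, the quantities (16) are also the integrals of $w^2-\bar w^2$ over vertical lines. At the left end of $\mathbf S_{J-1}$ the argument in (16) exceeds $2d_J=D_J$. The last junction strip contributes $O_K(\varepsilon^4)$. Finally, $W-\bar W$ is supported in a ball of radius $O_K(1)$. Hence (15) gives

$$\int(W^2-\bar W^2)(t,x)\,dx=\varepsilon^3\Big(c_J\int_{-\infty}^s\alpha_J+c_{J-1}\int_s^\infty\alpha_J\Big)+O_K(\varepsilon^4).$$

Let $\mathcal I(T)=\int_0^T\!\int(y^2-\bar y^2)\,dx\,dt$. Expand the squares using (14). The linear term involves $\int(W-\bar W)\,dx$, which is constant in time and cancels in a second difference. If $\pi\in\{0,1\}$ is the truth value of the formula, we obtain

$$\mathcal I(T_0)-2\mathcal I(T_1)+\mathcal I(T_2)=\sigma^2|\det B|\Big(-\frac{\pi}{16}\,\varepsilon^3h\,(c_{J-1}-c_J)+O_K(\varepsilon^4)\Big). \tag{17}$$

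Since $h(c_{J-1}-c_J)\ge K^{-c}$, the two cases are separated by a known gap of size at least $2^{-O(n)}$.

**Normalization** Let $C$ be an integer bound for $|f'|$ on $[0,1]$. Let $y_0^i$ and $\bar y_0^i$ equal $y(0,T_ix)$ and $\bar y(0,T_ix)$ on the square $[-1-2C,1+2C]^2$, and zero outside. By Lemma 5 these are polygonal data with $O(n)$ triangles.

Since $\|B\|=O_K(\sigma)$, the two data differ only in the unit ball. For $t\le1$ their solutions differ only in $\{|x|\le1+C\}$, and the truncation does not affect that ball. Therefore

$$\mathcal I(T_i)=T_i^3\big(\mathcal E(y_0^i)-\mathcal E(\bar y_0^i)\big).$$

Together with (17), this proves (ii). For (i), take the datum $y_0^2$, the level $y_*$ and the parallelogram $\mathbf P=f'(y_*)+T_2^{-1}B\mathbf P_0$, which lies in the same ball. ∎

## 4 A bounded number of pieces for a quartic flux

The network of Section 3 uses each junction once. For the quartic flux, a shock can split into two parts along which perturbations travel in opposite directions. Signals can then be reflected, and one junction can be used exponentially many times.

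We reduce from the following problem, which is NP-complete by Manders and Adleman [11]. Given integers $a,b,c$ in binary, decide whether $k^2\equiv a\pmod b$ for some integer $0\le k\le c$. We may assume $b\ge3$ and $0\le a<b$. The notation of this section is independent of Section 3.

*Proof of Theorem 2:* After a linear change of the space variables, the flux is $f(v)=(v^2,v^2-v^4)$.

**First step: two pulse trains** Choose an integer $\Lambda\equiv1\pmod b$ close to $C_0(b+c)^3$, with $C_0$ a large absolute constant. Let $\psi(t)=(1+2/\Lambda)t+\Lambda$. Its iterates are $\psi^k(t)=(1+2/\Lambda)^k(t+\Lambda^2/2)-\Lambda^2/2$. For $t\in[0,1]$ and $k\le c+2$, the binomial formula gives

$$|\psi^k(t)-t-n_k|<\tfrac18,\qquad n_k:=\Lambda k+k^2-k\equiv k^2\pmod b. \tag{18}$$

Let $\varphi$ be the trapezoid with support $[\frac18,\frac78]$ that equals $1$ on $[\frac14,\frac34]$. Define $u,z:[0,\infty)\to[0,1]$ by $u(t)=\varphi(t-a)$ on $[0,b]$, by $z=1-\varphi$ on $[0,\Lambda]$, and by

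$$u(t+b)=\min(u(t),z(t)),\qquad z(\psi(t))=\max(u(t),z(t)),\qquad t\ge0. \tag{19}$$

Both functions are piecewise affine and $8$-Lipschitz. Let $T$ be the integer in $(n_c,n_c+b]$ with $T\equiv a\pmod b$.

The pulses of $u$ lie in the unit intervals that start at $a,a+b,a+2b,\dots$. By (18), up to time $\psi(T)$ the pulses of $1-z$ lie in the unit intervals that start at $n_0,\dots,n_{c+1}$. Until two of these intervals coincide we have $u\le z$, and (19) simply repeats the pulses. At the first coincidence, $\min(u,z)$ vanishes on the middle quarter of the interval. Since $u(t+b)\le u(t)$, it follows that

$$\text{on }[T+\tfrac38,T+\tfrac58],\qquad u=0\ \text{ if the instance has a solution},\qquad u=1\ \text{ otherwise}. \tag{20}$$

**Second step: two cavities** Let $R(t)=(t+\Lambda^2/2)/(\Lambda+1)$, so that $\psi(t-R(t))=t+R(t)$. Let $\varepsilon=1/(C_0T)$. We call the intervals

$$[-\tfrac b2-\varepsilon,-\tfrac b2],\qquad[0,\varepsilon],\qquad[R(t)+\varepsilon,R(t)+2\varepsilon]$$

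the *walls*. Define functions $\alpha,\beta$ of $(t,x_1)$ as follows. Both equal $0$ to the left of the first wall and $1$ to the right of the third. Between the walls,

$$\begin{aligned}
\alpha&=u(t+x_1+b),&\beta&=u(t-x_1),&&-\tfrac b2\le x_1\le0,\\
\alpha&=z(t+x_1-\varepsilon),&\beta&=z(\psi(t-x_1+\varepsilon)),&&\ \varepsilon\le x_1\le R(t)+\varepsilon .
\end{aligned}$$

Across each wall we interpolate linearly in $x_1$.

Off the walls, $\partial_t\alpha=\partial_1\alpha$ and $\partial_t\beta=-\partial_1\beta$. On the outer walls, $\alpha=\beta$ and both increase with $x_1$. On the middle wall, (19) gives $\partial_1\alpha=\partial_1\beta=(z(t)-u(t))_+/\varepsilon$ and $\beta-\alpha=(u(t)-z(t))_+$. So on every wall

$$\alpha\le\beta,\qquad\partial_1\alpha=\partial_1\beta\ge0,\qquad(\beta-\alpha)\,\partial_1\alpha=0. \tag{21}$$

The third wall moves at speed $1/(\Lambda+1)$ and meets at most $c+2$ pulses before time $T$. Hence, for $C_0$ large,

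$$\int_0^T\!\!\int_{\rm walls}\big(|\partial_t\alpha|+|\partial_t\beta|\big)\,dx_1\,dt\le O(\varepsilon T)+\frac{2(c+2)}{\Lambda}\le\frac1{2400}. \tag{22}$$

Let $\Gamma(t,x_1)$ be the distance from $x_1$ to the walls, divided by $\varepsilon$. By (21) and the Lipschitz bounds, $\alpha<\beta+\Gamma$ off the walls. The function $\phi=-(\partial_t\Gamma+\partial_1\Gamma)/2$ is constant on each of a bounded number of polygonal regions of the half-plane $t\ge0$.

**Third step: the approximate solution** Let $\sigma=T^{-C_1}$ with $C_1$ a large absolute constant. We write $O_T$ for bounds up to a fixed power of $C_0T$. Define

$$w(t,x)=\begin{cases}-1,&x_2<\sigma\alpha,\\ 0,&\sigma\alpha<x_2<\sigma(\beta+\Gamma),\\ 1+\sigma\phi(t+x_2/2,\ x_1+x_2),&x_2>\sigma(\beta+\Gamma).\end{cases}$$

We may assume $c\ge1$, so that $T\ge\Lambda$. We estimate the defect for $t\le T$ and $|x|=O(T)$.

In the upper region, the jumps have size $O_T(\sigma)$ and lie on planes parallel to $(1,f'(1))=(1,2,-2)$. They contribute $O_T(\sigma^2)$.

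For the lower and the upper interface respectively, (4) gives

$$g^-:=G(-1)=\sigma(\partial_t\alpha-\partial_1\alpha),\qquad g^+:=G(w^+)=-\sigma(\partial_t\beta+\partial_1\beta)+O_T(\sigma^2).$$

In the second formula we have replaced the trace of $\phi$ by $\phi(t,x_1)$. These differ only on a set of area $O_T(\sigma)$, which contributes a further $O_T(\sigma^2)$.

On either interface, $G(0)=0$ and $G(v)=v^2-v^4+O_T(\sigma)$ in $C^1$. Thus $G$ increases near $-1$, decreases near $1$, and is at least $-O_T(\sigma^2)$ in between. Up to $O_T(\sigma^2)$, this has two consequences:

- Where the interfaces are distinct, $\Delta\le|g^-|$ on the lower one and $\Delta\le|g^+|$ on the upper one.
- Where they coincide, $\Delta\le g^-+g^+-2\min(g^-,g^+,0)=\max(|g^+-g^-|,\,g^++g^-)$.

Off the walls, $g^\pm=O_T(\sigma^2)$. On the walls, (21) bounds the total density in both cases by $\sigma(|\partial_t\alpha|+|\partial_t\beta|)+O_T(\sigma^2)$. By (22), the defect has mass at most $\sigma/1200$.

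Let $y$ be the entropy solution with datum $w(0,\cdot)$. The parallelogram

$$\{-\tfrac58<x_1<-\tfrac38,\quad |x_1|/\varepsilon<x_2/\sigma<|x_1|/\varepsilon+1\}$$

has area $\sigma/4$, and $\Gamma=|x_1|/\varepsilon$ on it. By (20), $w(T,\cdot)$ equals $1+O_T(\sigma)$ there if the instance has a solution, and $0$ otherwise. By Lemma 1, $|y-w|<1/3$ on at least 99% of the parallelogram at time $T$. The level $y_*=1/2$ therefore separates the two cases.

At $t=0$, the functions $\alpha$ and $\beta$ involve only $u|_{[0,b]}$ and $z|_{[0,\Lambda]}$. So $w(0,\cdot)$ has a bounded number of pieces, with coordinates of polynomial bit length. Rescaling by $T$ and truncating as in Section 3.3 completes the proof. ∎

## 5 Conclusion

The convergence of the moment approach extends to several space variables, but a guarantee of many digits at low cost does not, unless P = PSPACE. The obstruction lies in the equation itself, and it is present for every genuinely two-dimensional rational polynomial flux. Several questions remain open.

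- We do not know whether the digits of the energy can be computed in polynomial time for every nonconvex polynomial flux in one dimension.
- Theorem 2 uses a shock whose chord touches the flux at an interior state. The Burgers flux $(y^2,y^3)$ has no such shock, and we have not proved hardness for it with a bounded number of pieces.
- Our data vary with the required precision. The complexity of the digits of $\mathcal E(y_0)$ for one fixed polygonal datum is not settled here.
- Monotone schemes solve both problems in exponential time. We do not know whether polynomial space suffices.

## A Proof of Lemma 1

We double the variables as in [8]. Let $\zeta\ge0$ be a test function and $\rho_\eta$ a mollifier in space and time. Test (2) for $w$ with $\zeta(t,x)\rho_\eta(t-s,x-z)$ and $k=y(s,z)$, and integrate in $(s,z)$. Because $\mu$ does not depend on $k$, the right-hand side becomes $\int\zeta\,d\mu$. Add the entropy inequality for $y$ with $k=w(t,x)$, integrated in $(t,x)$, and let $\eta\to0$. This gives

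$$\partial_t|y-w|+\operatorname{div}_x\big[\operatorname{sign}(y-w)(f(y)-f(w))\big]\le\mu .$$

The flux in this inequality has norm at most $C|y-w|$. Integrating over the cone $\{(s,x):0<s<t,\ |x|\le R+C(t-s)\}$ gives (3). ∎
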